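# How Large Must $k$ Be for EFkX Orientations?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study orientations that are envy-free up to any $k$ goods (EFkX), and ask for the smallest attainable $k$. On simple graphs with $n$ agents and monotone valuations, $k=\lfloor n/4\rfloor+1$ can always be achieved in polynomial time. No smaller $k$ can be guaranteed, even for additive valuations and any positive approximation factor.

The constant $1/4$ is also a computational barrier. For submodular valuations, it is NP-hard to achieve $k\le(1/4-\varepsilon)n$ on instances that have an *envy-free* orientation. For additive valuations we prove this with a smaller constant. Assuming the optimal hardness gap for Vertex Cover, we recover the constant $1/4$ for additive instances in which $k\le\varepsilon n$ is feasible.

For $r$-uniform linear hypergraphs with $r\ge64$ and $n$ large, we show that the worst-case value of $k$ is $2^{-r\pm O(\sqrt r)}\,n$. We also construct graphs of maximum degree $\Delta$ that require $k\ge 3\Delta/8-O(1)$.

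## 1 Introduction

Indivisible goods cannot always be divided without envy. A prominent substitute for envy-freeness is *envy-freeness up to any good* (EFX) [Caragiannis et al., 2019]. Since EFX is hard to guarantee, it is often relaxed in two ways:

- *$\alpha$-EFX* tolerates envy up to a multiplicative factor.
- *EFkX* [Akrami et al., 2022] removes any $k$ goods from the envied bundle, rather than one.

Filos-Ratsikas, Kalantzis and Wang [2026] combined the two relaxations. They showed that additive instances admit $\frac{k+1}{k+2}$-EFkX allocations for every $k\ge2$, a factor since improved by Amanatidis et al. [2026].

These allocations may hand a good to an agent who has no use for it. An *orientation* does not: it gives every good to an agent for whom the good is relevant. In the model of Christodoulou et al. [2023], the agents are the vertices of a simple graph, and each edge is a good that is relevant only to its endpoints. In that model EFX allocations always exist, but EFX orientations need not.

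Filos-Ratsikas et al. [2026] proved two negative results for larger $k$:

- There is an instance with $4k+2$ agents and no EFkX orientation.
- For every fixed $k$, deciding whether an EFkX orientation exists is NP-complete.

We know of no stronger bounds, and these leave considerable room. The obvious upper bound, from a balanced orientation, is $k=\lfloor n/2\rfloor$, about twice the lower bound. The hardness result does not exclude an algorithm that comes within $1$ of the best $k$ on every instance.

### 1.1 Our Contribution

We determine how far both results can be pushed. We start with the exact threshold for existence.

**Informal Theorem 1.** *On simple graphs with monotone valuations, an EFkX orientation is guaranteed to exist if and only if $n\le 4k-1$. In that range one can be computed in polynomial time.*

The new part is the positive direction, which shows that the example of Filos-Ratsikas et al. is within two agents of optimal. Our algorithm looks only at each agent's two favorite goods, so one might expect to do much better on instances that have very fair orientations. Our main result rules this out.

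**Informal Theorem 2.** *Fix a small $\varepsilon>0$. On simple graphs, each of the following tasks is NP-hard. Here $c_0>0$ is an absolute constant.*

| Valuations | Orientation promised to exist | Orientation to be found |
|---|---|---|
| submodular | envy-free | EFkX with $k\le(1/4-\varepsilon)n$ |
| additive (†) | EFkX with $k\le\varepsilon n$ | EFkX with $k\le(1/4-\varepsilon)n$ |
| additive | envy-free | EFkX with $k\le c_0n$ |
| additive | EFX | $\alpha$-EFkX with $k\le n^{1-\varepsilon}$, for any fixed $\alpha\in(0,1]$ |

Row (†) assumes the optimal hardness gap for Vertex Cover (Hypothesis 4.2). The gap follows from the Unique Games Conjecture [Khot and Regev, 2008], and an unconditional proof appears in a recent preprint [OpenAI, 2026]. The other rows need no such assumption. By Informal Theorem 1, the constant $1/4$ in the first two rows is best possible.

Next, we ask whether $k$ must remain linear when each good has many possible recipients. Suppose that every good is relevant to exactly $r$ agents, and that any two agents share at most one good. EF2X *allocations* always exist in this setting [Kaviani et al., 2024; Kakatelis et al., 2026]. For orientations, balancing the bundle sizes gives $k\approx n/r^2$. The true coefficient of $n$ is positive but exponentially small, and we identify the base of the exponent.

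**Informal Theorem 3.** *Let $r\ge64$ and let $n$ be large in terms of $r$. On $r$-uniform linear hypergraphs, the smallest $k$ that guarantees an EFkX orientation is $2^{-r\pm O(\sqrt r)}\,n$, both for additive and for monotone valuations.*

Finally, Informal Theorem 1 suggests that $k\approx\Delta/4$ might suffice on graphs of maximum degree $\Delta$. This is false, so in terms of degree the example of Filos-Ratsikas et al. can be improved substantially.

**Informal Theorem 4.** *There are additive instances on simple graphs of maximum degree $\Delta$ that require $k\ge3\Delta/8-O(1)$.*

The non-existence results in Informal Theorems 1, 3 and 4 hold for $\alpha$-EFkX with any $\alpha\in(0,1]$.

### 1.2 An overview of our techniques

When two agents share at most one good, an orientation is EFkX exactly when every envied agent holds at most $k$ goods. A good that is relevant only to envied agents must go to one of them. The value of $k$ is therefore governed by how many agents must be envied, and by how many goods those agents share.

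On graphs, a matching argument shows that at most half of the agents need to be envied. Our tight reductions show that it is hard to tell whether almost nobody or almost half of the agents must be envied. For the degree bound, we build a sequence of gadgets that force a designated agent to be envied while using fewer and fewer of her edges.

On hypergraphs, the direct analogue of the graph example is a perfect matching of valuable goods. It forces only $n/r$ agents to be envied. We use instead a random sequence of goods with rapidly decreasing values, which forces $(1/2-O(1/\sqrt r))n$ agents to be envied. Roughly a $2^{-r}$ fraction of all goods then lie inside the envied set. A randomized orientation gives a nearly matching upper bound.

### 1.3 Further Related Work

For $k=1$, Zeng and Mehta [2024] and Zeng [2026] study the graphs that have an EFX orientation under all valuations. Deligkas et al. [2025], Blažej et al. [2025] and Kanellopoulos et al. [2026] study the complexity of the decision problem.

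Several of our ingredients have precedents.

- The lower bound in Theorem 3.1 is the construction of Filos-Ratsikas et al. with a sharper count. For $k=1$ it is the $K_4$ example of Christodoulou et al.
- Auxiliary graphs with two choices per agent are familiar from popular matchings [Abraham et al., 2007].
- The recursion in Theorem 3.2 is similar in spirit to constructions of graphs without independent transversals [Groenland et al., 2023].
- Theorem 4.4 adapts the variable and clause gadgets of Kanellopoulos et al. Theorem 4.5 uses trees of valuable edges, as do Zeng and Mehta and Blažej et al.

## 2 Preliminaries

An instance has a set $N$ of $n$ agents and a set $M$ of goods. Each good is identified with a set of at least two agents, its *members*. Throughout, any two agents are members of at most one common good, so that $(N,M)$ is a *linear hypergraph*. It is *$r$-uniform* if every good has $r$ members. For $r=2$ it is a simple graph, and we also call the goods *edges*. For $S\subseteq N$, let $e(S)$ be the number of goods whose members all lie in $S$.

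Let $M_i$ be the set of goods that contain agent $i$. Her valuation $v_i:2^M\to\mathbb R_{\ge0}$ is monotone, and satisfies $v_i(\emptyset)=0$ and $v_i(T)=v_i(T\cap M_i)$. In all of our constructions, every good has positive value for each of its members. An *orientation* is a partition $(X_i)_{i\in N}$ of $M$ with $X_i\subseteq M_i$ for all $i$.

**Definition ($\alpha$-EFkX).** Let $\alpha\in(0,1]$ and let $k\ge1$ be an integer. An orientation is *$\alpha$-EFkX* if $v_i(X_i)\ge\alpha\, v_i(X_j\setminus Y)$ for all $i\ne j$ and all $Y\subseteq X_j$ with $|Y|=k$. Agent $i$ *$\alpha$-envies* agent $j$ if $v_i(X_i)<\alpha\, v_i(X_j)$. We omit $\alpha$ when it equals $1$.

We write $k^*$ for the least $k\ge1$ for which the instance has an EFkX orientation.

### 2.1 Two Useful Lemmas

In an orientation, $X_j$ contains at most one good of $M_i$. Hence $i$ $\alpha$-envies $j$ exactly when $j$ holds a good $g\in M_i$ with $v_i(X_i)<\alpha\, v_i(g)$. This gives the following characterization, which is implicit in [Filos-Ratsikas et al., 2026].

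**Lemma 2.1.** *An orientation is $\alpha$-EFkX if and only if every $\alpha$-envied agent holds at most $k$ goods. In that case, every nonempty set $S$ of $\alpha$-envied agents satisfies $k\ge e(S)/|S|$. In particular, $k\ge(|S|-1)/2$ if $S$ is a clique in a graph.*

*Proof.* The $\alpha$-EFkX condition towards $j$ holds if $|X_j|\le k$. By monotonicity, it also holds if $j$ is not $\alpha$-envied. If $i$ $\alpha$-envies $j$ and $|X_j|>k$, then removing $k$ goods other than the one they share leaves the envy intact. Finally, the $e(S)$ goods inside $S$ are all held by agents of $S$. ∎

The second lemma collects two standard ways to orient a graph.

**Lemma 2.2.** *Let $F$ be a set of goods, each with at least two members in a set $S$. The goods of $F$ can be assigned to members in $S$ so that every agent receives at most $\min\{\lfloor|S|/2\rfloor,\sqrt{2|F|}\}$ of them.*

*Proof.* Choose two members in $S$ from each good. By linearity, this gives a simple graph on $S$ with $|F|$ edges. It suffices to achieve each bound separately.

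For the first, join a new vertex to all vertices of odd degree and orient along Euler tours. Each agent receives at most $\lceil(|S|-1)/2\rceil=\lfloor|S|/2\rfloor$ edges.

For the second, give each edge to the endpoint of smaller degree, breaking ties arbitrarily. An agent who receives $t$ edges has $t$ neighbors of degree at least $t$, so $t^2\le2|F|$. ∎

## 3 EFkX Orientations on Graphs

### 3.1 Warm-up: the exact threshold

**Theorem 3.1.** *Let $n\ge2$.*

1. *Every instance on a simple graph with $n$ agents and monotone valuations has an EFkX orientation with $k=\lfloor n/4\rfloor+1$. It can be computed in polynomial time.*
2. *For every $\alpha\in(0,1]$, some additive instance on $K_n$ has no $\alpha$-EFkX orientation with $k\le\lfloor n/4\rfloor$.*

*Proof.* (1) Each agent ranks her edges by their individual values. An agent with fewer than two edges gets private dummy goods of value zero, ranked last.

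Join each agent to her first and second choices. The resulting bipartite graph has maximum degree two, so it is the union of two disjoint matchings. Each matching covers every agent, and each agent gets her first choice in exactly one of them. Allocate the goods according to a matching in which at most $\lfloor n/2\rfloor$ agents get their second choice. While some agent holds her second choice and her first choice is unallocated, let her switch to it. Each agent switches at most once.

Let $S$ be the set of agents who now hold the first choice of another agent. That other agent holds her second choice, so $|S|\le\lfloor n/2\rfloor$. However the orientation is completed, the only good that an agent can prefer to her bundle is her first choice. Thus only agents of $S$ can be envied.

Discard the dummy goods. Give each remaining edge to an endpoint outside $S$ if it has one, and assign the rest by Lemma 2.2. Every agent of $S$ holds at most $1+\lfloor|S|/2\rfloor\le1+\lfloor n/4\rfloor$ edges, and Lemma 2.1 applies.

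(2) Let the edges of a matching of size $s=\lfloor n/2\rfloor$ be worth $1$ to both endpoints, and let all other edges be worth $\alpha/n$. The recipient of a matching edge is $\alpha$-envied by its other endpoint. There are $\binom s2$ further edges between the $s$ recipients. So one recipient holds at least $1+\lceil(s-1)/2\rceil=1+\lfloor n/4\rfloor$ edges. ∎

### 3.2 Graphs of bounded degree

On graphs of maximum degree $\Delta$, a balanced orientation achieves $k=\lceil\Delta/2\rceil$, while complete graphs require only about $\Delta/4$. Larger graphs can require more.

**Theorem 3.2.** *Let $\Delta$ be a multiple of $4$, let $\alpha\in(0,1]$, and let $1\le k<3\Delta/8-1$. Some additive instance on a simple graph of maximum degree $\Delta$ has no $\alpha$-EFkX orientation.*

*Proof.* Each edge is either *heavy*, worth $1$ to both endpoints, or *light*, worth $\alpha/(\Delta+1)$ to both. An agent who receives no heavy edge $\alpha$-envies all of her neighbors along heavy edges.

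A *$d$-gadget* is a graph of maximum degree at most $\Delta$ with a root of degree $d$ that is forced to be envied, in the following sense. Suppose that the gadget is a subgraph of an instance of maximum degree at most $\Delta$, in which all additional edges at its vertices are light. Then the root is $\alpha$-envied in every $\alpha$-EFkX orientation of that instance.

We construct $d$-gadgets for $d=\Delta/2,\Delta/2-2,\dots,2$. In each of them, the root is joined by heavy edges to $d$ *children*, who have no other heavy edge. If the root receives one of these edges, that child $\alpha$-envies her. Otherwise she $\alpha$-envies all the children. It therefore suffices to ensure that the children cannot all be $\alpha$-envied.

*Base case: $d=\Delta/2$.* Add $\Delta/2$ vertices, matched by $\Delta/4$ heavy edges. Complete the $\Delta$ non-root vertices to a clique with light edges. If all children are $\alpha$-envied, then together with the recipients of the matching edges they form a clique of $3\Delta/4$ $\alpha$-envied agents. Lemma 2.1 gives $k\ge3\Delta/8-1/2$, a contradiction.

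*Inductive step: $d\le\Delta/2-2$.* Take $\Delta-d$ disjoint $(d+2)$-gadgets, and let $R$ be the set of their roots. Add the following light edges:

- a clique on the $d$ new children;
- all edges between these children and $R$;
- a $(\Delta-2d-2)$-regular graph on $R$, which exists because this degree is even and smaller than $|R|$.

The new children and the vertices of $R$ now have degree exactly $\Delta$. All of $R$ is $\alpha$-envied. If the new children are too, then together with $R$ they form a set $S$ of $\Delta$ $\alpha$-envied agents with
$$2e(S)=d(\Delta-1)+(\Delta-d)(\Delta-d-2)\ge\Delta^2-d(\Delta-d)-2\Delta\ge\tfrac34\Delta^2-2\Delta.$$
Lemma 2.1 gives $k\ge3\Delta/8-1$, a contradiction.

Finally, apply the inductive step with $d=0$. There are no new children, so every $\alpha$-EFkX orientation leads to the contradiction. ∎

## 4 The Hardness of Approximating $k$

In the first three reductions below, the graph is complete. By Lemma 2.1, it then suffices to show that many agents are envied in every orientation of a no-instance. If preprocessing already reveals that the input is a yes-instance, the reduction outputs a fixed yes-instance. Lemma 2.1 also lets us verify a proposed orientation in polynomial time, so the theorems imply the hardness of the tasks in Informal Theorem 2.

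### 4.1 Submodular valuations

We use the PCP theorem [Arora and Safra, 1998; Arora et al., 1998] in the form given by the reduction of Feige et al. [1996].

> For every $\gamma>0$ there is an $L$ for which the following problem is NP-hard. Given a graph whose vertices are partitioned into $q$ cliques of size $L$, distinguish whether its largest independent set has size $q$ or size at most $\gamma q$.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/8)$. For instances on $K_n$ with explicitly given weighted coverage (hence submodular) valuations, it is NP-hard to distinguish those with an envy-free orientation from those with $k^*>(1/4-\varepsilon)n$.*

*Proof.* Let $\gamma=\varepsilon$, and let $G$ be the input graph, with cliques $\{w_{i,1},\dots,w_{i,L}\}$ for $i\in[q]$. Two agents share only one edge, which can test only one adjacency of $G$. We therefore represent each clique by many agents.

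Fix a constant $t\ge1/\varepsilon$ and a coloring $c:[t]^2\to[L]^2$ in which every rectangle $A\times A'$ with $|A|,|A'|\ge\gamma t/L$ contains all colors. A random coloring fails with probability at most $4^tL^2(1-L^{-2})^{(\gamma t/L)^2}$, which is below $1$ for large $t$. So such a coloring exists.

*Agents.* For each clique $i$, create $t$ *representatives* $x_{i,1},\dots,x_{i,t}$. Each representative $x$ also has a *partner* $x'$, so $n=2qt$. Arrange the representatives of each clique in a directed cycle, and call the edge from $x$ to her successor her *spare edge*. Since $t\ge3$, the spare edges are distinct.

*Demand sets.* Each representative $x$ has sets $B_{x,1},\dots,B_{x,L}$, each initially consisting of her spare edge. Consider $x=x_{i,s}$ and $y=x_{j,s'}$ with $i<j$, and let $c(s,s')=(a,b)$. If $w_{i,a}$ and $w_{j,b}$ are adjacent in $G$, add the edge $xy$ to both $B_{x,a}$ and $B_{y,b}$.

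*Valuations.* Let $\Omega_x=B_{x,1}\times\dots\times B_{x,L}$. A bundle $T$ *covers* a tuple of $\Omega_x$ if it contains an entry of the tuple or the edge $xx'$. Set
$$v_x(T)=\#\{\text{tuples covered by }T\}+\frac{|T\cap M_x|}{n},\qquad v_{x'}(T)=\mathbf 1[xx'\in T]+\frac{|T\cap M_{x'}|}{n}.$$
These are weighted coverage functions over at most $n^L+n$ elements. A bundle without $xx'$ covers all of $\Omega_x$ exactly when it contains some $B_{x,a}$.

*Completeness.* Let $\{w_{i,a_i}:i\in[q]\}$ be independent. Give each representative $x$ of clique $i$ the set $B_{x,a_i}$. These sets are pairwise disjoint by independence. Give $xx'$ to $x'$, and orient the other edges arbitrarily. Every agent values her bundle at least as much as any single edge, so there is no envy.

*Soundness.* Fix any orientation. Say that $x$ *realizes* $a$ if she holds all of $B_{x,a}$. If $x$ realizes nothing, then the holder of $xx'$ is envied by its other endpoint.

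Call $w_{i,a}$ *popular* if at least $\gamma t/L$ representatives of clique $i$ realize $a$. Popular vertices $w_{i,a}$ and $w_{j,b}$ with $i<j$ cannot be adjacent. Otherwise, by the choice of $c$, some edge would be held by both of its endpoints.

Hence at most $\gamma q$ cliques contain a popular vertex. In each other clique, at most $\gamma t$ representatives realize anything. In total, at most $2\gamma qt=\gamma n$ representatives realize anything, so at least $n/2-\gamma n$ agents are envied. Lemma 2.1 gives
$$k^*\ge \frac n4-\frac{\gamma n}2-\frac12>\Big(\frac14-\varepsilon\Big)n.\qquad∎$$

### 4.2 Additive valuations

To reach the constant $1/4$ with additive valuations, we use the following statement.

**Hypothesis 4.2 (Vertex Cover gap).** *For every $\gamma\in(0,1/4)$, it is NP-hard to distinguish graphs $(V,E)$ with an independent set of size at least $(1/2-\gamma)|V|$ from graphs with no independent set larger than $\gamma|V|$.*

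Khot and Regev [2008] derive this from the Unique Games Conjecture. Theorem 1.1 of the preprint [OpenAI, 2026] states it unconditionally. We use it only in the next theorem.

**Theorem 4.3.** *Assume Hypothesis 4.2 and fix $\varepsilon\in(0,1/8)$. For additive instances on $K_n$, it is NP-hard to distinguish $k^*\le\varepsilon n$ from $k^*>(1/4-\varepsilon)n$.*

*Proof.* Let $\gamma=\varepsilon/2$, and compute a maximal matching of the input graph. The unmatched vertices are independent. If there are more than $\gamma|V|$ of them, the input is a yes-instance. Otherwise, delete them.

Now replace every vertex by $\lceil4/\varepsilon\rceil$ pairwise non-adjacent twins, and every edge by a complete bipartite graph. The resulting graph $G$ has $n\ge4/\varepsilon$ vertices and a perfect matching $P$. Its independence number is at least $(1/2-2\gamma)n$ in the yes-case, and at most $2\gamma n$ in the no-case.

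The agents are the vertices of $G$, and all pairs of agents are goods. Define spare edges as before, using a directed cycle on each class of twins. No spare edge is an edge of $G$. Let $B_i$ consist of the spare edge of agent $i$ and her edges in $G-P$. Agent $i$ values

- each edge of $B_i$ at $1$;
- her edge of $P$ at $|B_i|$;
- each of her other edges at $1/n$.

An agent who does not hold her edge of $P$ envies her partner in $P$, unless she holds all of $B_i$.

*Completeness.* Let $I$ be independent with $|I|\ge(1/2-2\gamma)n$. Give every agent her spare edge. Give each $i\in I$ all of $B_i$, and give her edge of $P$ to her partner. Orient the other edges of $P$ arbitrarily, and let $S$ be the set of their recipients. Then $|S|=n/2-|I|\le2\gamma n$.

Every agent has value at least $1$, so she can envy only her partner. Hence only agents of $S$ can be envied. Give each remaining edge to an endpoint outside $S$ if it has one, and assign the rest by Lemma 2.2. This shows $k^*\le2+\gamma n\le\varepsilon n$.

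*Soundness.* Fix any orientation, and consider the edges of $P$ whose recipient is not envied. For each of them, the other endpoint $i$ holds all of $B_i$. These endpoints are independent in $G$, so there are at most $2\gamma n$ of them. Thus at least $n/2-2\gamma n$ agents are envied, and $k^*\ge n/4-\gamma n-1/2>(1/4-\varepsilon)n$. ∎

Without Hypothesis 4.2 we still obtain a linear gap, and the yes-instances are envy-free. We use the following result of Feige [1998].

> There is a $\gamma>0$ for which the following problem is NP-hard. Given a 3CNF formula with three distinct variables in each clause and five occurrences of each variable, distinguish whether it is satisfiable or every assignment violates at least a $\gamma$ fraction of its clauses.

**Theorem 4.4.** *There is a constant $c_0>0$ such that, for additive instances on $K_n$ with $n\ge1/c_0$, it is NP-hard to distinguish those with an envy-free orientation from those with $k^*>c_0n$.*

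*Proof.* Let $c_0=\gamma/80$. Repeatedly delete the clauses that contain a literal whose negation does not occur, and then discard unused variables. This preserves the minimum number of violated clauses. If no clause remains, the formula is satisfiable. Otherwise, by taking disjoint copies, we may assume that there are $m\ge1/c_0$ clauses. Every literal $\ell$ now occurs in $d_\ell\ge1$ clauses.

The agents are the literals and the clauses, so $m\le n\le4m$. An edge between a clause and one of its literals is worth $1$ to both. The edge $\ell\bar\ell$ is worth $d_\ell$ to $\ell$. Every other edge is worth $1/n$ to both endpoints.

*Completeness.* Take a satisfying assignment. Give $\ell\bar\ell$ to the true literal. Give each false literal the edges to its clauses, and give each clause the edges to its true literals. Orient the other edges arbitrarily. Every agent values her bundle at least as much as any single edge.

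*Soundness.* Given an orientation, declare $\ell$ true if it holds $\ell\bar\ell$. Consider a violated clause. If it holds the edge to one of its literals $\ell$, then $\ell$ envies $\bar\ell$. Otherwise the clause envies its literals. Either way, one of its variables has an envied literal.

Each variable occurs at most five times, so at least $\gamma m/5\ge\gamma n/20$ agents are envied. Therefore $k^*\ge2c_0n-1/2>c_0n$. ∎

Together with Theorem 3.1, this shows that the best polynomial-time approximation ratio for $k^*$ on additive graph instances is $\Theta(n)$, unless P $=$ NP. An almost linear gap survives even if we allow an arbitrarily weak constant factor $\alpha$.

**Theorem 4.5.** *Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. For additive instances on simple graphs, it is NP-hard to distinguish those with an EFX orientation from those with no $\alpha$-EFkX orientation for any $k\le n^{1-\varepsilon}$.*

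*Proof.* By decreasing $\alpha$, we may assume that it is rational. Take a 3CNF formula with $m$ clauses, each on three distinct variables. Let $t$ be the least multiple of $6$ above $(30m)^{1/\varepsilon}$.

For each clause, create $t$ disjoint paths $a\,x_1x_2x_3\,b$ of heavy edges, worth $1$ to both endpoints. The $t$ copies of $x_j$ form a *class*, labeled by the $j$-th literal of the clause. Thus $n=5mt$. Join any two classes with complementary labels by a complete bipartite graph of light edges, worth $\alpha/n$ to both endpoints.

*Completeness.* Given a satisfying assignment, select a class with a true label in each clause. Orient the paths of the clause away from $a$, $x_1$ or $b$, according to whether the selected class is that of $x_1$, $x_2$ or $x_3$. Every other vertex of each path receives one heavy edge.

No light edge joins two selected classes. Give each light edge at a selected class to its other endpoint. Orient the remaining complete bipartite graphs so that each vertex receives half of her edges in them. Now every agent who is incident to a light edge holds some edge, so no light edge causes envy. Each envied agent is therefore in a selected class or is a copy of $a$, and she holds a single edge. The orientation is EFX.

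*Soundness.* Suppose that the formula is unsatisfiable, and fix an $\alpha$-EFkX orientation. Each path has a vertex with no heavy edge. She $\alpha$-envies her neighbors on the path, which include some $x_j$. Hence each clause has a class with at least $t/3$ $\alpha$-envied agents. Two of these classes have complementary labels, since otherwise the formula would be satisfiable. The $\alpha$-envied agents thus span a $K_{t/3,t/3}$, and Lemma 2.1 gives $k\ge t/6=n/(30m)>n^{1-\varepsilon}$. ∎

## 5 EFkX Orientations on Hypergraphs

**Theorem 5.1.** *Let $r\ge64$, and let $n$ be sufficiently large in terms of $r$. The following hold for $r$-uniform linear hypergraphs with $n$ agents.*

1. *For every $\alpha\in(0,1]$, there is an additive instance in which every $\alpha$-EFkX orientation has*
$$k\ge\frac{2^{-r-8\sqrt r}}{256\,r^4}\,n.$$
2. *Every instance with monotone valuations has an EFkX orientation with $k\le50\sqrt r\,2^{-r}n$.*

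### 5.1 The lower bound

Let $\delta=1/\sqrt r$, let $\sigma=1/2-2\delta\ge1/4$, and let $\tau=\lfloor n^2/(32r^4)\rfloor$. We build the instance in $\tau$ steps. In step $t$, draw $r$ agents independently and uniformly. If they are distinct and no two of them already share a good, they form a new good, worth $(\alpha/3)^t$ to each of them. Otherwise the step creates nothing.

Given the earlier steps, every set $W$ with $|W|\ge n/4$ satisfies
$$\Pr[\text{step }t\text{ creates a good inside }W]\ge\tfrac12\,(|W|/n)^r.\tag{1}$$
Indeed, at most $n+\tau r^2$ ordered pairs of agents coincide or share a good. Conditioned on all draws lying in $W$, the probability that two of them form such a pair is at most $\binom r2\cdot16(n+\tau r^2)/n^2$. This is at most $1/2$ when $n\ge32r^2$.

**Lemma 5.2.** *With probability $1-o(1)$, every set $S$ with $|S|\ge\sigma n$ has $e(S)\ge\sigma^r\tau/4$.*

*Proof.* By (1), $e(S)$ stochastically dominates a binomial variable with $\tau$ trials and success probability $\sigma^r/2$. By the Chernoff bound, the claim fails for $S$ with probability at most $\exp(-\sigma^r\tau/16)$. Since $\tau=\Theta(n^2)$ for fixed $r$, a union bound over the $2^n$ sets completes the proof. ∎

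**Lemma 5.3.** *With probability $1-o(1)$, every orientation has at least $\sigma n$ $\alpha$-envied agents.*

*Proof.* Fix a set $S$ with $|S|<\sigma n$. We define sets $S=W_0\subseteq W_1\subseteq\cdots$ and two kinds of steps.

- Step $t$ is a *rescue* if it creates a good with exactly one member outside $W_{t-1}$. Then $W_t$ is obtained by adding that member. In every other step, $W_t=W_{t-1}$.
- Step $t$ is a *conflict* if it creates a good with no member in $W_{t-1}$.

Suppose that in some orientation no agent outside $S$ is $\alpha$-envied. We show by induction that the holders of the goods from steps $1,\dots,t$ lie in $W_t$, and that none of these steps is a conflict.

Both claims are clear for step $t$ unless it creates a good whose holder $j$ is outside $W_{t-1}$. In that case $j\notin S$, so $j$ is not $\alpha$-envied. All later goods together are worth at most $\sum_{s>t}(\alpha/3)^s<\alpha(\alpha/3)^t$ to any agent. So every other member of the good holds an earlier good, and hence lies in $W_{t-1}$. Step $t$ is therefore a rescue, and $j\in W_t$.

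It remains to show that a conflict is very likely. Let $d=\lceil\delta n\rceil$. As long as fewer than $d$ rescues have occurred, we have $|W_{t-1}|\le(1/2-\delta)n$. Given the earlier steps, the probability of a rescue is then at most $a$, and by (1) the probability of a conflict is at least $b$, where
$$a=r\,(1/2-\delta)^{r-1},\qquad b=\tfrac12\,(1/2+\delta)^r.$$

Consequently, the probability that $d$ rescues occur before any conflict is at most $(a/b)^d$. The probability that all $\tau$ steps pass with no conflict and fewer than $d$ rescues is at most $(1-b)^\tau$.

Since $\frac{1-2\delta}{1+2\delta}\le e^{-4\delta}$, we have $a/b\le4r\,e^{-4\delta(r-1)}$. For $r\ge64$, this gives
$$\delta\ln\frac ba\ \ge\ \frac{4(r-1)}r-\frac{\ln(4r)}{\sqrt r}\ \ge\ 3.$$
So no conflict occurs with probability at most $e^{-3n}+(1-b)^\tau=o(2^{-n})$. A union bound over $S$ completes the proof. ∎

*Proof of Theorem 5.1(1).* Fix an instance that satisfies both lemmas. Apply Lemma 2.1 to the set of $\alpha$-envied agents of an $\alpha$-EFkX orientation. We get
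$$k\ge\frac{\sigma^r\tau}{4n}\ge\frac{\sigma^r n}{256\,r^4}.$$
Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $\sigma^r=2^{-r}(1-4\delta)^r\ge2^{-r-8\sqrt r}$. ∎

### 5.2 The upper bound

We choose at random slightly more than half of the agents, and allow them to be envied. The slight bias lets almost every other agent find a good that she can take without being envied.

*Proof of Theorem 5.1(2).* Constants in $O(\cdot)$ may depend on $r$. Set
$$\lambda=r^{3/(r-2)},\qquad p=\frac{\lambda}{1+\lambda}>\frac12,\qquad L=\lceil p^{1-r}\ln r\rceil.$$

**Step 1: reserved goods and lists.** In a fixed order, each agent $i$ *reserves* her favorite unreserved good $f_i\in M_i$, if there is one. After this round, her *list* consists of her $L$ favorite unreserved goods in $M_i$, or all of them if there are fewer.

Let $Q_i$ consist of $i$, the members of $f_i$, and the members of the goods on her list. Then $|Q_i|=O(1)$. Call an agent *special* if her list has fewer than $L$ goods, or if she belongs to more than $\sqrt n$ of the sets $Q_j$. There are $O(\sqrt n)$ special agents of the second kind. Every non-special agent has reserved a good.

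**Step 2: the agents who may be envied.** Let $S_0$ contain all special agents, and each other agent independently with probability $p$. Call an agent $i\notin S_0$ *safe* if

- (a) $f_i$ and all goods on her list each have at least two members in $S_0$, and
- (b) some good $g_i$ on her list has all its members except $i$ in $S_0$.

Let $S\supseteq S_0$ be the set of agents who are not safe.

Fix a non-special agent $i$ and condition on $i\notin S_0$. Since $(1-p)^{r-2}=p^{r-2}/r^3$, condition (a) fails with probability at most
$$(L+1)(r-1)(1-p)^{r-2}\le\frac{2\ln r+2}{r^2}\le\frac2r.$$
The goods on her list pairwise meet only in $i$, so (b) fails with probability at most $(1-p^{r-1})^L\le1/r$. Hence
$$\Pr[i\in S]\le\rho:=p\,(1+3/r).\tag{2}$$

**Step 3: the orientation.** Each $i\in S$ receives $f_i$, if it exists. Each safe agent $i$ receives $g_i$. The good $g_i$ has no other safe member, so it is on the list of no other safe agent.

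Let $F_1$ be the set of remaining goods that are reserved or listed by a safe agent. Then $|F_1|=O(n)$, and by (a) each good of $F_1$ has two members in $S$. Let $F_2$ be the set of unreserved goods whose members all lie in $S$. Step 4 assigns $F_1\cup F_2$ to agents of $S$. Every other unassigned good has a safe member, and we give it to one.

We claim that no safe agent is envied. Let a safe agent $j$ hold a good $g$, and let $i\ne j$ be a member of $g$. Note that $g$ is unreserved.

- If $i\in S$, then $g$ was available at her turn. So she holds $f_i$, and $v_i(f_i)\ge v_i(g)$.
- If $i$ is safe, then every good on her list goes to her or to $S$. So $g$ is not on her list, and $v_i(g_i)\ge v_i(g)$.

**Step 4: the bundles of $S$.** Call two agents $i,j$ *linked* if $Q_i\cap Q_j$ contains a non-special agent. Each agent is linked to $O(\sqrt n)$ others. The event $i\in S$ depends only on the random choices of the non-special agents in $Q_i$.

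Call an unreserved good *regular* if it has no special member and no two of its members are linked. Only $O(n^{3/2})$ unreserved goods are not regular, for the following reasons:

- agents with short lists belong to at most $Ln$ unreserved goods;
- each of the $O(\sqrt n)$ other special agents belongs to fewer than $n$ goods;
- each of the $O(n^{3/2})$ linked pairs belongs to at most one good.

Let $Z_i$ count the regular goods $g\ni i$ with $g\setminus\{i\}\subseteq S$. It is a sum of at most $n/(r-1)$ indicators. The members of a regular good join $S$ independently, so (2) gives
$$\mathbb E Z_i\le\mu:=\rho^{r-1}\,\frac n{r-1}.$$
The sets $g\setminus\{i\}$ are pairwise disjoint, so each indicator is correlated with only $O(\sqrt n)$ others. Hence $\operatorname{Var}Z_i=O(n^{3/2})$, and $\mathbb E\max\{Z_i-\mu,0\}=O(n^{3/4})$. Fix an outcome of the random choices in which
$$\sum_i\max\{Z_i-\mu,0\}=O(n^{7/4}).$$

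Offer each regular good of $F_2$ to one of its members. Agent $i$ gets at most $Z_i$ offers, and she accepts as many as possible up to $\lceil\mu\rceil$. The rejected goods, the other goods of $F_2$, and the goods of $F_1$ number $O(n^{7/4})$ in total. Lemma 2.2 assigns them within $S$, with $O(n^{7/8})$ goods per agent. Thus every envied agent holds at most $\mu+O(n^{7/8})$ goods.

Finally, $p\le\sqrt\lambda/2$, and $\sqrt\lambda\le1.11$ for $r\ge64$. Therefore
$$\mu\le e^3\cdot2^{1-r}\,r^{3/2}\sqrt\lambda\cdot\frac n{r-1}\le46\sqrt r\,2^{-r}n.$$
For large $n$, the theorem follows from Lemma 2.1. ∎

## 6 Future Work

Three gaps remain. For graphs of maximum degree $\Delta$, the worst-case $k$ lies between $3\Delta/8-O(1)$ and $\lceil\Delta/2\rceil$, and we do not claim that either bound is tight. For additive instances with an envy-free orientation, we do not know the smallest constant $c$ for which $k\le cn$ is achievable in polynomial time. For hypergraphs, our bounds differ by a factor of $2^{O(\sqrt r)}$, and it would be interesting to determine the exact coefficient of $n$, starting with $r=3$.
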